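# Strongly polynomial max flows in $\widetilde O(n^2)$ time and $\widetilde O(n)$ depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized strongly polynomial algorithm for the max flow problem on a directed network with $n$ nodes, $m$ arcs and arbitrary real capacities. It always returns a maximum flow and a minimum cut, and its expected running time in the unit-cost arithmetic model is $\widetilde O(n^2)$. This is near-linear on dense networks. It improves Orlin's $O(nm)$ bound by a polynomial factor whenever $m\ge n^{1+\epsilon}$.

The algorithm also runs in parallel, with expected work $\widetilde O(n^2)$ and expected depth $\widetilde O(n)$. The best published strongly polynomial algorithm with work $\widetilde O(nm)$, due to Karczmarz and Pilarski, has depth $\widetilde O(m)$.

## 1 Introduction

A max flow algorithm is strongly polynomial if its number of arithmetic operations is bounded by a polynomial in $n$ and $m$, and if on rational input all of its numbers have polynomial size. Orlin [16], together with King, Rao and Tarjan [11], showed that $O(nm)$ operations suffice. This remains the best published bound for general networks, apart from the $O(n^3/\log n)$ bound of [6] for the densest ones.

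Much more is known for polynomially bounded integer capacities. That case is solvable in $\widetilde O(m+n^{1.5})$ time [4], in $m^{1+o(1)}$ time [5] and, by recent work of Wice [21], in $\widetilde O(m)$ expected time. (The $\widetilde O$ notation hides powers of $\log n$.) On general capacities, each of these bounds grows with the number of bits.

Dadush, Orlin, Sidford and Végh [7] carried part of this progress over to strongly polynomial algorithms. They obtain $n^{\omega+o(1)}$ time when only $O(n)$ arcs have finite capacity, where $\omega$ is the matrix multiplication exponent. For general networks their bound is no better than $O(nm)$, because they maintain a transitive closure, as Orlin does.

The classical parallel algorithms [8, 18] have work $\widetilde O(n^3)$ and depth $\widetilde O(n^2)$. Karczmarz and Pilarski [10] reached work $\widetilde O(nm)$ and depth $\widetilde O(m)$. Polylogarithmic depth is unlikely, since the problem is P-complete [9].

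**Our contribution.** We give a Las Vegas strongly polynomial algorithm for arbitrary directed networks with real capacities. It has the following bounds (Theorem 4).

1. Its expected running time is $\widetilde O(n^2)$. For $m=\Theta(n^2)$ this is optimal up to logarithmic factors.
2. In parallel, it has expected work $\widetilde O(n^2)$ and expected depth $\widetilde O(n)$. Both improve on [10] by a factor of $m/n$, up to logarithmic factors.

In particular, node-capacitated flow, bipartite $b$-matching and maximum weight closure take $\widetilde O(n^2)$ expected time, in place of the $n^{\omega+o(1)}$ of [7]. Unlike Orlin's algorithm, ours is randomized, and it gives no improvement when $m=\widetilde O(n)$.

We use no transitive closure, and we do not step through the capacity scales. The algorithm has two stages.

The first stage minimizes the cut function over node potentials in $\widetilde O(n)$ rounds. Each round solves one Laplacian system on a sparse network of "springs". The springs determine the direction of each step. They also tell us when an arc of the dense network has to be examined again, which keeps the amortized cost of a round at $\widetilde O(n)$. This stage contracts edges, and it estimates the flow on each edge to within a polynomial factor of the scale at which its ends are merged.

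The second stage turns the estimates into an exact flow. It solves integer max flow problems that together have $O(n)$ nodes and $O(m)$ arcs.

Several ingredients come from earlier work.

- Contracting arcs that no minimum cut separates is central to [16, 7].
- The first stage resembles the cutting plane methods of Vaidya [20] and of Atkinson and Vaidya [2]. Its analysis follows the pattern of mirror descent [15].
- Flows that are determined by node potentials and refreshed lazily appear in Li [12], Li and Wice [13] and Wice [21].
- We keep the springs sparse with the greedy spanner rule of [1]. We embed the other edges along short paths of bounded congestion, as in the dynamic spanner of [5].

Section 2 contains notation and the subroutines that we cite. Sections 3 and 4 introduce springs and routes, and Section 5 states the first stage. Section 6 bounds its number of rounds, and Section 7 shows that its output is accurate. Section 8 describes the second stage. Section 9 proves the main theorem.

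## 2 Preliminary notation, definitions, and lemmas

The network has node set $N$, source $s$, sink $t$ and capacities $u_{ij}\ge0$. It has no loops or parallel arcs, and a missing arc has capacity 0. We assume that the max flow value $v^*$ is finite, so infinite capacities may be replaced by the sum of the finite ones. We also assume that $n$ exceeds a suitable absolute constant. Arithmetic operations, comparisons and random bits have unit cost. Parallel bounds refer to a PRAM with these operations.

Each pair of nodes with $u_{ij}+u_{ji}>0$ is an *edge*, with a fixed orientation $e=(i,j)$. There are at most $n^2/2$ edges. A *pseudoflow* $x$ gives each edge a net flow
$$x_e\in[-u_{ji},u_{ij}]=[\mu_e-c_e,\ \mu_e+c_e].$$
Its residual capacities are $r_{ij}[x]=u_{ij}-x_e$ and $r_{ji}[x]=u_{ji}+x_e$. Let $g[x]\in\mathbb R^N$ be its vector of net outflows. It is a *flow* if $g[x]$ vanishes outside $\{s,t\}$.

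For $z\in\mathbb R^N$ and $e=(i,j)$, write $z_e=z_i-z_j$. Let $\chi_i$ and $\chi_S$ denote indicator vectors. A *potential* is a vector $\pi\in\mathbb R^N$ with $\pi_s=1$ and $\pi_t=0$. Define
$$\varphi(\pi)=\sum_e(\mu_e\pi_e+c_e|\pi_e|),\qquad \operatorname{gap}(\pi)=\varphi(\pi)-v^*.$$

**Lemma 1.** (Gap lemma). *For every max flow $x$ and every potential $\pi$,*
$$\operatorname{gap}(\pi)=\sum_{i,j}r_{ij}[x]\max\{\pi_i-\pi_j,0\}\ \ge\ 0 .$$

*Proof.* We have $v^*=g[x]\cdot\pi=\sum_e x_e\pi_e$. An edge $e=(i,j)$ with $\pi_e>0$ contributes $(u_{ij}-x_e)\pi_e$ to $\varphi(\pi)-v^*$. The case $\pi_e<0$ is symmetric. □

For the analysis, fix a max flow $x^*$ and the source side $S^*$ of a minimum cut. Put $p^*=\chi_{S^*}$, so that $\operatorname{gap}(p^*)=0$. For $i\ne j$, let $\beta(i,j)$ be the largest bottleneck capacity of a path from $i$ to $j$ in the residual network of $x^*$. It is 0 if there is no such path.

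**Lemma 2.** *For $i\ne j$ there is a potential $p$ with $p_i\ne p_j$ and $\operatorname{gap}(p)\le n^2\beta(i,j)$, whose entries are multiples of $1/4$ in $[-2,2]$.*

*Proof.* Let $S$ be the set of nodes reachable from $i$ along arcs of residual capacity greater than $\beta(i,j)$. Then $j\notin S$. Let
$$p=\alpha p^*+\tfrac14\chi_S-\gamma\mathbf 1,$$
where $\alpha\in\{\frac34,1,\frac54\}$ and $\gamma\in\{0,\frac14\}$ are chosen so that $p_s=1$ and $p_t=0$. Then $p_i-p_j\in\frac14+\{0,\pm\alpha\}$, which is nonzero. No residual arc leaves $S^*$. So by Lemma 1, $\operatorname{gap}(p)$ is at most a quarter of the residual capacity leaving $S$. □

We fix one such $p$ for each ordered pair. These vectors and $p^*$ are the *test potentials*. There are at most $n^2$ of them, and they do not depend on the random choices of the algorithm.

We use three known subroutines. None of them ever sees a real capacity. Let $d=\lceil\log_2 n\rceil$.

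**(S1)** A positive definite, symmetric, diagonally dominant system with $\widetilde O(n)$ nonzeros, $O(\log n)$-bit data and condition number $n^{O(1)}$ can be solved to relative error $n^{-c}$, for any constant $c$. This takes $\widetilde O(n)$ work and polylogarithmic depth [19, 17].

**(S2)** For a suitable $h=\Theta(\log^2 n)$, $h\ge 10$, the following takes $\widetilde O(n)$ work and polylogarithmic depth. Given an undirected multigraph on $N$ with $\widetilde O(n)$ edges, find $O(\log n)$ partitions of $N$ into clusters. Each cluster has a spanning tree of depth at most $h/2$, and any two nodes at distance at most $2d$ share a cluster in some partition.

Indeed, the decomposition of Miller, Peng and Xu [14] with parameter $b$ cuts each edge with probability $O(b)$ and has radius $O(\log n/b)$. For a suitable $b=\Theta(1/d)$, a given path of $2d$ edges stays uncut with probability at least $1/2$. We repeat the decomposition $O(\log n)$ times.

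**(S3)** An integral max flow in a network with $r\le n+2$ nodes, $k$ arcs and integer capacities at most $n^{O(1)}$ can be found with $\widetilde O(k+r^{1.5})$ work and $\widetilde O(\sqrt r)$ depth [3]. The statement in [3] is for capacities $r^{O(1)}$. Merging parallel arcs and scaling bit by bit reduces our case to $O(\log n)$ such calls.

By repetition, each call fails with probability at most $n^{-10}$. We make fewer than $n^3$ calls. We therefore analyze the algorithm as though a failed call were repeated until it succeeded. This changes any probability by at most $n^{-7}$.

## 3 Springs and the energy function

Our parameters are
$$J=\lceil7\log_2 n\rceil,\qquad K=2^{14}h^2J,\qquad T=8K^2n=O(n\log^{10}n).$$
The first stage runs for at most $T$ rounds. Since $n$ is large, $11T+3\le n^2$.

We maintain a partition of $N$ into *blocks*, initially singletons, and a potential $\pi$ that is constant on blocks, initially $\chi_s$. Let $\mathcal U$ be the space of vectors that are constant on blocks and vanish on the blocks of $s$ and $t$.

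A *spring* $k$ consists of an ordered pair $(i,j)$ of nodes, a *level* $\ell\in\{0,\dots,J\}$ and a real *mark* $a_k$. Its *unit* is $\sigma_k=2^{-\ell}$, and its *tension* is $\pi_k=\pi_i-\pi_j$. A new spring has its mark equal to its tension.

The springs of level 0 are the *anchors* $(v,t)$, one for each $v\ne t$. They are always present. Any other spring is created with $|\pi_k|<K\sigma_k$, and it is deleted at the end of the first round in which $|\pi_k|\ge K\sigma_k$.

The springs define an inner product on $\mathcal U$:
$$\langle y,z\rangle=\sum_k y_kz_k/\sigma_k^2 .$$
Here $y_k$ and $z_k$ are differences across spring $k$. The *response* to a *force* $w\in\mathbb R^N$ is the vector $y\in\mathcal U$ with $\langle y,z\rangle=w\cdot z$ for all $z\in\mathcal U$. It is found by (S1). A *move* with force $w$ and multiplier $\lambda\ge0$ replaces $\pi$ by $\pi'=\pi-\lambda y$. Each round makes one move, of one of two kinds.

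**Kicks.** A spring $k=(i,j)$ is *unsettled* if $|\pi_k-a_k|>4\sigma_k$. Let $\theta$ be the sign of $\pi_k-a_k$. To *kick* $k$, add $\theta\sigma_k$ to $a_k$, and move with force $\theta(\chi_i-\chi_j)/\sigma_k$ and multiplier 1. The response satisfies $\langle y,y\rangle=\theta y_k/\sigma_k\le\langle y,y\rangle^{1/2}$. Hence no tension changes by more than its unit.

**Steps.** A *step* with force $w$ and *limit* $\lambda_0$ uses the largest $\lambda\le\lambda_0$ such that $\lambda|y_k|\le10\sigma_k$ for all $k$. It is *tight* if $\lambda<\lambda_0$.

Moves are computed in finite precision. The analysis uses only the following two properties. They are immediate in exact arithmetic, and Appendix B verifies them after rounding.

**(M1)** A kick changes each tension by at most 2 of its units, and a step by at most 11. A tight step changes some tension by at least 9 of its units.

**(M2)** $\pi'-\pi\in\mathcal U$, and $|\langle\pi'-\pi,z\rangle+\lambda w\cdot z|\le n^{-4}\|z\|_\infty$ for all $z\in\mathcal U$.

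Applying (M1) to the anchors gives $\|\pi-p\|_\infty\le 11T+3\le n^2$ for every test potential $p$, at all times.

Let $p$ be a test potential that is constant on blocks. For a spring $k$, put
$$B_k(z)=\frac{H_k-zp_k+z^2/2}{\sigma_k^2},\qquad H_k=\begin{cases}p_k^2/2&\text{if $k$ is an anchor,}\\ 2K\sigma_k|p_k|&\text{otherwise.}\end{cases}$$
The *energy* with respect to $p$ is
$$\Psi=\sum_k\big(B_k(\pi_k)+B_k(a_k)\big).$$

**Lemma 3.** (Energy lemma).

1. *$\Psi\ge0$ at all times, and initially $\Psi\le4n$.*
2. *A move increases $\sum_kB_k(\pi_k)$ by at most $\lambda w\cdot(p-\pi')+n^{-2}$.*
3. *A kick decreases $\Psi$ by at least 1.*
4. *Deleting a spring decreases $\Psi$ by at least $K^2/2$.*

*Proof.* For an anchor, $B_k(z)=(p_k-z)^2/2$. This gives the initial bound.

For any other spring, $B_k(z)\ge z^2/(2\sigma_k^2)$ whenever $|z|\le2K\sigma_k$. Its tension never exceeds $(K+11)\sigma_k$ in absolute value. Its mark stays below $K\sigma_k$ in absolute value, because a kick moves the mark toward the tension without passing it. This proves (1) and (4).

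For (2), let $\delta=\pi'-\pi$. The increase is exactly
$$\langle\delta,\pi'-p\rangle-\tfrac12\langle\delta,\delta\rangle.$$
Since $\pi'-p\in\mathcal U$, the claim follows from (M2).

For (3), suppose by symmetry that $\theta=1$. The term $B_k(a_k)$ increases by $(a_k+\sigma_k/2-p_k)/\sigma_k$. By (2), the tension terms increase by at most $(p_k-\pi'_k)/\sigma_k+n^{-2}$. We have $\pi'_k\ge\pi_k-2\sigma_k>a_k+2\sigma_k$. So the total increase is at most $-3/2+n^{-2}$. □

## 4 Routes and centered edges

An edge is *live* if its ends lie in different blocks. Each live edge $e$ has a *route*. This is a path that joins its ends and consists of at most $h$ springs, all of one level. We call that level the *level* of $e$, and we write $\sigma_e$ for its unit. Initially each edge has its *anchor route*, which passes through $t$. An edge returns to its anchor route when a spring on its route is deleted.

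Let $\hat a_e$ be the sum of the marks along the route, with signs chosen so that the same sum of tensions equals $\pi_e$. We maintain a pseudoflow $x$ by the rule
$$x_e=\begin{cases}\mu_e&\text{if }|\hat a_e|\le16h\sigma_e,\\ \mu_e+c_e\operatorname{sign}(\hat a_e)&\text{otherwise.}\end{cases}$$
In the first case $e$ is *centered*. An edge that is no longer live keeps its last value. Thus $x_e$ changes only when the route of $e$ changes or a spring on it is kicked.

Let $C$ be the set of centered live edges. The *weight* of $e\in C$ is $c_e\sigma_e$, and $W$ is the total weight of $C$.

**Lemma 4.** *Suppose that $|\pi_k-a_k|\le15\sigma_k$ for every spring.*

1. *If $e\in C$, then $|\pi_e|\le32h\sigma_e$. Any other live edge has $|\pi_e|\ge\sigma_e$ and $x_e=\mu_e+c_e\operatorname{sign}(\pi_e)$.*
2. *For every potential $p$ that is constant on blocks,*
$$g[x]\cdot(p-\pi)\le\operatorname{gap}(p)-\operatorname{gap}(\pi)-\sum_{e\in C}c_e|p_e|+32hW.$$

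*Proof.* Part (1) follows from $|\pi_e-\hat a_e|\le15h\sigma_e$. For (2), the rule for $x$ gives
$$g[x]\cdot p\le\varphi(p)-\sum_{e\in C}c_e|p_e|.$$
By (1), $g[x]\cdot\pi=\varphi(\pi)-\sum_{e\in C}c_e|\pi_e|\ge\varphi(\pi)-32hW$. Now subtract. □

Each spring keeps a *list* of the edges whose routes have used it. The list of the anchor $(v,t)$ consists of the edges at $v$. For any other spring, an entry is added whenever a new route uses it, and entries are never removed. Such a spring is *open* while its list has fewer than $n$ entries.

A centered edge of level $\ell<J$ is *near* if its ends are joined by a path of at most $2d$ open springs of level $\ell+1$.

**Procedure** *upgrade*$(B)$, for a set $B$ of at most $2n$ live edges;

```
01. for each level 1,...,J, apply (S2) to the open springs of that level
02. for each e in B do
03.     find the highest level at which the ends of e share a cluster
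04.     if this level exceeds the level of e, then upgrade e:
            its new route is the path in the tree of that cluster
```

Every near edge of $B$ is upgraded, and no edge of $B$ is near afterwards. A list gains at most $2n$ entries in one call, and only if its spring was open. So every list has at most $3n$ entries.

**Procedure** *screen*;

```
01. repeat
02.     B := the 2n heaviest centered edges of level less than J
             (all of them, if there are fewer)
03.     upgrade(B)
04. until at most n edges of B were upgraded
```

**Lemma 5.** *After screen, every near edge has weight at most $W/n$.*

*Proof.* A near edge lies outside the last set $B$. If such an edge exists, then $|B|=2n$. At least $n$ edges of $B$ were not upgraded. They are still centered, and each is at least as heavy as the near edge. □

## 5 The first stage

We maintain a forest $F$ whose components are the blocks. We also maintain the largest multiplier $\bar\lambda$ of any main step (Line 08) so far. At most one edge at a time is *pending*, which means that its ends are about to be merged.

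**Procedure** *estimate-flow*;

01. **repeat** the following *round* at most $T$ times
02. &emsp;**if** some spring is unsettled, **then** kick one such spring
03. &emsp;**else, if** an edge $f=(i,j)$ is pending, **then**
04. &emsp;&emsp;(*closing step*) take a step with force $\operatorname{sign}(\pi_f)(\chi_i-\chi_j)$, whose limit is the multiplier that makes $\pi_f=0$
05. &emsp;&emsp;**if** $\pi_f=0$, **then** merge the blocks of $i$ and $j$ and add $f$ to $F$; now $f$ is no longer pending
06. &emsp;**else** *screen*, and then
07. &emsp;&emsp;**if** $C=\emptyset$ and $g[x]\cdot z=0$ for all $z\in\mathcal U$, **then stop**
08. &emsp;&emsp;(*main step*) take a step with force $g[x]$ and limit $20K/W$; let $\lambda$ be its multiplier, and update $\bar\lambda$
09. &emsp;&emsp;let $q_e:=\lambda c_e\sigma_e/(20K)$ for $e\in C$; *draw* at most one edge, choosing $e$ with probability $q_e$
10. &emsp;&emsp;**if** the drawn edge has level $\ell<J$ and is not near, **then** create a spring of level $\ell+1$ on its ends
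11. &emsp;&emsp;**if** the drawn edge $e$ has level $J$ and $\bar\lambda c_e\ge1$, **then** make it pending
12. &emsp;&emsp;take $n$ further independent samples from $q$, and call *upgrade* on the sampled edges
13. &emsp;delete every spring, other than an anchor, with $|\pi_k|\ge K\sigma_k$

The procedure *fails* if it does not stop within $T$ rounds.

The operations are well defined:

- The limit in Line 08 ensures that $\sum_eq_e\le1$, with equality unless the step is tight.
- If $W=0$, the limit is infinite. The response is then nonzero by Line 07, so $\lambda$ is finite.
- No spring is unsettled before a main step. By (M1), Lemma 4 applies after it.
- Consequently, a new spring has tension at most $64h$ of its units, which is less than $K$.
- An edge that becomes pending has $|\pi_f|\le32h2^{-J}<1$. So it does not join the blocks of $s$ and $t$, and a closing step can reduce $|\pi_f|$.

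The output is the forest $F$, together with a *scale* $\lambda_e$ and an *estimate* $\bar x_e$ for each edge.

- Suppose that $e$ stops being live at some merge. Then $\lambda_e$ is the value of $\bar\lambda$ at that merge, and $\bar x_e$ is the value that $x_e$ had in an earlier main step with multiplier $\lambda_e$.
- Suppose that $e$ is live at the end. Then $\lambda_e=\infty$, and $\bar x_e$ is the final value of $x_e$.

We say that a test potential $p$ is *spoiled* when an edge $f$ with $p_f\ne0$ becomes pending while $\bar\lambda\operatorname{gap}(p)\le1$. Since $\bar\lambda$ never decreases, $p$ is constant on blocks as long as it is unspoiled and $\bar\lambda\operatorname{gap}(p)\le1$.

Fix $p$, and define the *$p$-run* as the following initial part of the execution. It ends after the round in which $p$ is spoiled, or just before a main step with $\lambda\operatorname{gap}(p)>1$, or when the procedure ends, whichever comes first. Over the $p$-run, define these quantities:

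- $X$, $Y$, $Z$ and $U$ count the deleted springs, the created springs, the kicks and the upgrades of edges.
- $Q$ is the sum of $\sum_e q_e$ over the main steps.
- $D$ is the sum of $\lambda\sum_{e\in C}c_e|p_e|$ over the main steps.
- $D'$ is the sum of $10K|p_e|/\sigma_e$ over the drawn edges $e$ on which a spring is created.

**Lemma 6.** *In the $p$-run,*
$$Z+\tfrac12K^2X+D-D'\ \le\ 5n+T\,[\operatorname{gap}(p)>0]+640Kh\,Q+32Kh\,Y, \tag{1}$$
*where the bracket is 1 or 0 according to whether the condition holds. Moreover, $\mathbb E D'\le\frac12\mathbb E D$ and $\mathbb EY\le\mathbb EQ$.*

*Proof.* We add up the changes in $\Psi$, and use $\Psi\ge0$ at the end. Lemma 3 covers the initial energy, the kicks and the deletions. The error terms $n^{-2}$ of the steps sum to at most 1. Merges and upgrades do not change $\Psi$.

In a closing step of the $p$-run we have $p_f=0$. The step does not reverse the sign of $\pi_f$. Hence $\lambda w\cdot(p-\pi')=-\lambda|\pi'_f|\le0$.

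In a main step, apply Lemma 4 at $\pi'$. Since $\lambda W=20K\sum_eq_e$ and $\operatorname{gap}(\pi')\ge0$,
$$\lambda g[x]\cdot(p-\pi')\le\lambda\operatorname{gap}(p)-\lambda\sum_{e\in C}c_e|p_e|+640Kh\sum_eq_e .$$
Here $\lambda\operatorname{gap}(p)\le1$.

A spring created on $e$ has unit $\sigma=\sigma_e/2$ and tension at most $64h\sigma$. Since $K\ge128h$, it adds at most
$$(4K+128h)|p_e|/\sigma+(64h)^2\le10K|p_e|/\sigma_e+32Kh$$
to $\Psi$. This proves (1).

Finally, condition on the history up to a draw. A spring is created on $e$ with probability at most $q_e$, and $q_e\cdot10K|p_e|/\sigma_e=\frac12\lambda c_e|p_e|$. Summing over the at most $T$ rounds gives the two inequalities between expectations. □

## 6 The number of rounds

In this section we consider the $p^*$-run. Lemma 6 bounds the kicks and deletions in terms of the draws. We now bound the draws in terms of the deletions. Deletions release so much energy that the two bounds can be combined.

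**Lemma 7.** *We have $U\le Jn(n+3X)$ and $Y\le X+hU/n+2nJ$.*

*Proof.* Each upgrade raises the level of an edge, and levels are at most $J$. A level drops only through a deletion, which affects at most $3n$ edges. This gives the first bound.

At the end of the run, each created spring is deleted, or present and not open, or present and open. An upgrade adds at most $h$ list entries. So there are at most $hU/n$ springs of the second kind.

Springs of the third kind were present and open from their creation onward. Those of one level contain no cycle of length at most $2d+1$. Otherwise, the last spring created on that cycle would have been created on a near edge.

A multigraph with $n$ nodes and more than $2n$ edges has a subgraph of minimum degree at least 3. Breadth-first search in that subgraph finds a cycle of length at most $2d$. So each level has at most $2n$ springs of the third kind. □

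**Lemma 8.** $\mathbb EQ\le5hJ(n+\mathbb EX)$.

*Proof.* The expected number of edges drawn in Line 09 is $\mathbb EQ$. A drawn edge is of one of four types.

- *It receives a spring.* There are $Y$ such draws.
- *It becomes pending.* There are at most $n$ such draws.
- *It has level $J$ and $\bar\lambda c_e<1$.* Then $q_e\le2^{-J}$. The expected number of such draws is at most $Tn^22^{-J}\le1$.
- *It is near.* By Lemma 5, $q_e\le1/n$. So Line 12 samples $e$, and upgrades it, with probability $1-(1-q_e)^n\ge nq_e/2$. The expected number of such draws is therefore at most $2\,\mathbb EU/n$.

By Lemma 7,
$$\mathbb EQ\le\mathbb EX+(h+2)J(n+3\,\mathbb EX)+2nJ+n+1\le5hJ(n+\mathbb EX).\qquad\square$$

**Theorem 1.** *The $p^*$-run lasts $T$ rounds with probability at most $1/4$.*

*Proof.* Take expectations in (1), using $\operatorname{gap}(p^*)=0$:
$$\mathbb EZ+\tfrac12K^2\,\mathbb EX\le5n+672Kh\,\mathbb EQ. \tag{2}$$
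Since $K=2^{14}h^2J$, this gives $5hJ\,\mathbb EX\le n+0.42\,\mathbb EQ$. Also $\mathbb EQ\le T$ is finite. Lemma 8 therefore yields $\mathbb EQ\le10hJn$. Substituting in (2), we get $\mathbb EZ\le K^2n/2$ and $\mathbb EX\le n$.

We now count the rounds. A step is taken only when no spring is unsettled. By (M1), a tight step leaves some spring unsettled. That spring is deleted in the same round, or else the next round is a kick. So there are at most $Z+X+1$ tight steps.

A closing step that is not tight leads to a merge. A main step that is not tight adds 1 to $Q$. The number of rounds is thus at most $2Z+X+Q+n+2$. Its expectation is at most $2K^2n=T/4$, and Markov's inequality completes the proof. □

## 7 Contractions and flow estimates

**Lemma 9.** *With probability at least $1-n^{-2}$, no test potential is spoiled.*

*Proof.* Fix $p$. In the $p$-run we have $Q,Y\le T$, so (1) gives $D-D'\le n^3$. Since $\mathbb ED'\le\frac12\mathbb ED$, it follows that $\mathbb ED\le2n^3$.

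Spoiling $p$ requires that an edge $e$ of level $J$ with $p_e\ne0$ be drawn during the $p$-run. Such an edge has $|p_e|\ge1/4$, and so $q_e\le2^{-J}\lambda c_e|p_e|$. The probability that $p$ is spoiled is therefore at most $2^{-J}\,\mathbb ED/K\le n^{-4}$, where we have also used the factor $1/K$ in $q_e$. Now sum over the test potentials. □

An execution is *good* if it stops in Line 07 and spoils no test potential. If $p^*$ is never spoiled, the $p^*$-run is the whole execution. By Theorem 1 and Lemma 9, an execution is good with probability at least $2/3$.

Put $P=n^{20}$. For $f\in F$, put $\eta_f=1/(2n^3\lambda_f)$.

**Theorem 2.** *After a good execution, there is a max flow $x^\circ$ with the following properties.*

1. *$|x^\circ_e-\bar x_e|\le P/\lambda_e$ for every edge $e$. In particular, $x^\circ_e=\bar x_e$ if $\lambda_e=\infty$.*
2. *Each $f\in F$ has residual capacity at least $\eta_f$ in both directions.*

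*Proof.* We show that (1) holds for every max flow $x'$. The potential $p^*$ is constant on blocks throughout.

Consider a main step with multiplier $\lambda$ that moves $\pi$ to $\pi'$. There are at most $n^2$ springs. By (M1) and (M2),
$$\lambda\,g[x]\cdot(\pi'-p^*)\le|\langle\pi'-\pi,\pi'-p^*\rangle|+1\le n^2\cdot11\cdot2n^2\cdot2^J+1 .$$
Lemma 4(2) with $p=p^*$, together with $\lambda W\le20K$, now gives $\lambda\operatorname{gap}(\pi')\le n^{12}$.

Let $e$ be live during this step.

- If $e$ is centered, then $|x_e-x'_e|\le c_e\le20K2^J/\lambda\le P/\lambda$.
- Otherwise $x_e$ saturates $e$ in the direction of decreasing $\pi'$. So $|x_e-x'_e|$ is the residual capacity of $x'$ in that direction. Lemmas 1 and 4 give $|x_e-x'_e|\le\operatorname{gap}(\pi')/\sigma_e\le P/\lambda$.

This proves (1) for edges of finite scale. At termination, $C$ is empty and $g[x]\cdot(\pi-p^*)=0$. Lemma 4 then gives $\operatorname{gap}(\pi)=0$, and the same argument shows that $x_e=x'_e$ on every live edge.

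For (2), let $f=(i,j)\in F$ and $\theta=1/(n^2\lambda_f)$. The value of $\bar\lambda$ was $\lambda_f$ when $f$ became pending. The test potentials for $(i,j)$ and $(j,i)$ were not spoiled, so both have gap greater than $1/\lambda_f$. By Lemma 2, $\beta(i,j)>\theta$ and $\beta(j,i)>\theta$.

Line 11 ensures that $c_f\ge1/\lambda_f$. So one direction of $f$, say from $i$ to $j$, has residual capacity at least $1/\lambda_f$ under $x^*$. If $r_{ji}[x^*]\ge\theta$, let $x^f=x^*$. Otherwise there is a residual path from $j$ to $i$ of capacity at least $\theta$ that avoids $f$. Obtain $x^f$ by sending $\theta/2$ units around the cycle formed by this path and $(i,j)$.

In both cases $x^f$ is a max flow, and $f$ has residual capacity at least $\theta/2$ in both directions. Let $x^\circ$ be the average of the fewer than $n$ flows $x^f$, or $x^*$ if $F$ is empty. □

## 8 Transforming the estimates into a max flow

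Assume that the first stage was good. The edges leaving the final block of $s$ have exact estimates, so we know $v^*$.

For each edge $e$, let $I_e$ be the set of feasible values of $x_e$ within distance $P/\lambda_e$ of $\bar x_e$. For $f\in F$, we also require residual capacity at least $\eta_f$ in both directions. Each $I_e$ is an interval that contains $x^\circ_e$.

We start with any pseudoflow $y$ with $y_e\in I_e$ for all $e$, and we keep this property until the last operation. The *error* of a node set $S$ is
$$\operatorname{err}(S)=\big(v^*(\chi_s-\chi_t)-g[y]\big)\cdot\chi_S .$$

Let $M=8n^2P$. Let $\Theta_1$ be the smallest scale in $F$, and let $\Theta_{k+1}$ be the smallest scale in $F$ that is at least $M\Theta_k$. If there is none, this and all later thresholds are $\infty$. *Group* $k$ consists of the edges with $\Theta_k\le\lambda_e<M\Theta_k$. There are fewer than $n$ groups, and they contain all edges of finite scale.

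A *$k$-block* is a component of the forest formed by the edges of $F$ in groups $1,\dots,k-1$. An edge joins different $k$-blocks exactly when its scale is at least $\Theta_k$. Let $E_k$ be the sum of $|\operatorname{err}(S)|$ over the $k$-blocks $S$. Since $|y_e-x_e^\circ|\le2P/\lambda_e$,
$$E_k\le2n^2P/\Theta_k. \tag{3}$$
Let $\epsilon_k=1/(M^2\Theta_k)$.

**Procedure** *recover-flow*;

01. **for** each group $k$, in increasing order, **do**
02. &emsp;form a network on the $k$-blocks from the edges of groups $k$, $k+1$ and $k+2$, with the residual capacities of $y$ relative to the intervals $I_e$
03. &emsp;join a new source to each block of positive error, and join each block of negative error to a new sink; these arcs have capacity $|\operatorname{err}|$
04. &emsp;truncate all capacities at $E_k$, and round them down to multiples of $\epsilon_k/(8n^2)$
05. &emsp;find a max flow with (S3), and add it to $y$
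06. change $y$ on the edges of $F$ so that every node has error 0

**Lemma 10.** *After iteration $k$, we have $E_k\le\epsilon_k$.*

*Proof.* Let $\rho$ be the value of $E_k$ before the iteration. Let $y'$ agree with $x^\circ$ on the three groups used, and with $y$ elsewhere. Among the edges between $k$-blocks, $y'$ differs from $x^\circ$ only on those of scale at least $M^3\Theta_k$. As in (3), the value of $E_k$ for $y'$ is at most $2n^2P/(M^3\Theta_k)=\epsilon_k/4$. The errors sum to zero, so every union of $k$-blocks has error at most $\epsilon_k/8$ under $y'$.

Consider a cut in the network before Line 04, and let $S$ be the union of the blocks on its source side. Its capacity is $\rho/2-\operatorname{err}(S)+r(S)$, where $r(S)$ is the residual capacity leaving $S$. Passing from $y$ to $y'$ lowers the error of $S$ by at most $r(S)$. So the capacity of the cut is at least $\rho/2-\epsilon_k/8$.

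Truncation preserves this lower bound. Rounding loses at most $\epsilon_k/8$ more, since a cut has at most $n^2$ arcs. The flow found in Line 05 thus has value at least $\rho/2-\epsilon_k/4$, and it lowers $E_k$ by twice its value. □

**Theorem 3.** *After a good execution of the first stage, recover-flow returns a max flow. It takes $\widetilde O(n^2)$ work and $\widetilde O(n)$ depth.*

*Proof.* Each $(k+1)$-block is a union of $k$-blocks, so $E_{k+1}\le E_k$. By Lemma 10 and the truncation in Line 04, iteration $k+1$ changes each edge by at most $\epsilon_k$. The numbers $\epsilon_k$ decrease geometrically. Hence, just before Line 06,
$$E_k\le\epsilon_k+n^2\sum_{k'\ge k}\epsilon_{k'}\le3n^2\epsilon_k .$$

Each tree of $F$ has total error 0, because $y$ agrees with $x^\circ$ on the edges between trees. So Line 06 can be carried out, in exactly one way.

Let $f\in F$ belong to group $k$. Line 06 changes $y_f$ by the error of one side of $f$ in its tree, and this side is a union of $k$-blocks. Since $\lambda_f<M\Theta_k$, the change is at most
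$$3n^2\epsilon_k\le3n^2/(M\lambda_f)\le\eta_f .$$
The definition of $I_f$ leaves room for this change. The result is therefore a feasible flow of value $v^*$.

By (3), the rounded capacities are integers of size $n^{O(1)}$ when measured in the rounding unit. Each is found by binary search in $O(\log n)$ operations.

In iteration $k$ we may omit every block that meets no edge of the three groups. Each remaining block meets an edge of $F$ in those groups. Each edge is used in at most three iterations. The networks therefore have $O(n)$ nodes and $O(m)$ arcs in total, and (S3) takes $\widetilde O(m+n^{1.5})$ work and $\widetilde O(n)$ depth over all calls.

Updating the blocks and their errors takes $\widetilde O(n^2)$ work and $\widetilde O(n)$ depth in total. The same bounds cover Line 06. □

## 9 Maximum flows in $\widetilde O(n^2)$ time

**Lemma 11.** *The procedure estimate-flow takes $\widetilde O(n^2)$ work and $\widetilde O(n)$ depth.*

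*Proof.* There are at most $T=\widetilde O(n)$ rounds, and each creates at most one spring. So there are $\widetilde O(n)$ springs. The following operations each take $\widetilde O(n)$ work and polylogarithmic depth:

- finding an unsettled spring, or the springs to delete;
- summing a force over the blocks and making a move;
- testing whether the drawn edge is near, by a breadth-first search of depth $2d$;
- one call of *upgrade*.

Apart from at most two calls per round, every call of *upgrade* upgrades more than $n$ edges. The first bound of Lemma 7 holds for the whole execution, with $X\le T$. So there are $\widetilde O(n)$ calls.

After a kick or a deletion, we scan the at most $3n$ entries in the list of the spring. For each edge whose route is affected, we recompute $\hat a_e$ and $x_e$, and we update $g[x]$. A merge examines all pairs of nodes between the two blocks, which is $O(n^2)$ pairs over all merges. Altogether there are $\widetilde O(n^2)$ edge updates, in $\widetilde O(n)$ batches.

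To maintain $C$, we sort all pairs $(e,\ell)$ by $c_e2^{-\ell}$ at the start and make them the leaves of a fixed balanced tree. A leaf is active if $e$ is centered and has level $\ell$. Each tree node stores the total weight of the active leaves below it, and the number of those that have level less than $J$. This structure supports batches of updates, selection of the heaviest edges, and sampling by weight. The cost is polylogarithmic work per edge and polylogarithmic depth per batch.

Finally, we record each change of $x_e$ together with its round. The estimates $\bar x_e$ are read from these records at the end. □

**Theorem 4.** *There is a randomized strongly polynomial algorithm that always returns a max flow and a minimum cut in a directed network with $n$ nodes and real capacities. It has expected work $\widetilde O(n^2)$ and expected depth $\widetilde O(n)$. In particular, its expected sequential running time is $\widetilde O(n^2)$.*

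*Proof.* An *attempt* runs *estimate-flow* and then *recover-flow*. We abandon the attempt if the first procedure fails, if some interval $I_e$ is empty, or if a bound on work, depth or magnitude established above is exceeded.

Otherwise we check that the result is a feasible flow, and we search its residual network from $s$. If $t$ is not reached, we return the flow and the set of reached nodes. The check takes $\widetilde O(n^2)$ work and $\widetilde O(n)$ depth, and it guarantees that the answer is correct.

The first stage is good with probability at least $2/3$. Allowing for failures of the subroutines and of the sampling, Theorem 3 shows that an attempt succeeds with probability at least $1/2$. We repeat attempts until one succeeds. Lemma 11 and Theorem 3 give the bounds on work and depth. Appendix B shows that on rational input all numbers have polynomial size. □

## A Running times of strongly polynomial max flow algorithms

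Table 1: Selected bounds for directed networks. A dash means that the result is stated for sequential time.

| Due to | Time or work | Depth | Remarks |
|---|---|---|---|
| Shiloach & Vishkin [18]; Goldberg & Tarjan [8] | $\widetilde O(n^3)$ | $\widetilde O(n^2)$ | |
| King, Rao & Tarjan [11] | $O(nm\log_{m/(n\log n)}n)$ | – | |
| Orlin [16] | $O(nm)$ | – | with [11] |
| Dadush, Orlin, Sidford & Végh [7] | $n^{\omega+o(1)}$ | – | $O(n)$ finite capacities |
| Karczmarz & Pilarski [10] | $\widetilde O(nm)$ | $\widetilde O(m)$ | randomized |
| This paper | $\widetilde O(n^2)$ | $\widetilde O(n)$ | Las Vegas, expected |

## B Finite precision

**Moves.** Index the vectors of $\mathcal U$ by the blocks that contain neither $s$ nor $t$. The inner product is then given by a symmetric, diagonally dominant matrix $L$. Its eigenvalues are at least 1, because of the anchors, and at most $n^{O(1)}$.

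Let $\hat w$ be the vector of block sums of the force. If $\hat w=0$, the response is 0. Otherwise we divide $\hat w$ by $\|\hat w\|_\infty$, round it to $O(\log n)$ bits, apply (S1), and scale back. For any chosen constant $c$, this gives a vector $\tilde y$ with
$$\|\tilde y-L^{-1}\hat w\|_\infty\le n^{-c}\|\hat w\|_\infty .$$
We compute the multiplier, the limit of a closing step, and tightness from $\tilde y$. We then round each block value of $\pi-\lambda\tilde y$ down to a fixed dyadic grid of spacing about $n^{-c}$.

In a step, the anchors force $\lambda\|\tilde y\|_\infty\le10$. Hence $\lambda\|\hat w\|_\infty\le n^{O(1)}$, with an exponent that does not depend on $c$ once $c$ is large. The same bound holds directly for a kick. So the computed move differs from $-\lambda L^{-1}\hat w$ by at most $n^{O(1)-c}$ in each coordinate. Since all units are at least $2^{-J}$, properties (M1) and (M2) hold for a sufficiently large constant $c$.

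In a closing step with $\pi_f\ne0$, the exact response satisfies $|y_f|\ge n^{-O(1)}$, so $\tilde y_f$ has the correct sign. Rounding is monotone, and it fixes the values 0 and 1. It therefore never reverses the sign of $\pi_f$, and it preserves $\pi_f=0$.

**Sampling.** A sample from $q$ compares a uniform random number with partial sums in the tree of Lemma 11. We generate $O(\log n)$ of its bits. These determine the outcome except with probability $n^{-10}$. If they do not, we abandon the attempt. This happens with probability $O(n^{-7})$ in total.

**Sizes of numbers.** Potentials and marks have $O(\log n)$ bits. The subroutines (S1)–(S3) receive only $O(\log n)$-bit numbers, and we use their finite precision implementations.

Each $x_e$, each entry of $g[x]$, and $W$ is a linear combination of the input capacities with $O(\log n)$-bit coefficients. The multiplier of a main step is the ratio of a number with polylogarithmically many bits to one such combination. It is computed afresh in each round.

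In the second stage, every number is obtained from the capacities and the at most $n$ scales by forming sums of polynomially many short products and quotients. Thus all numbers have size polynomial in the size of the input.
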